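# A short proof of a parameter-free preconditioning theorem for nearly incompressible elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Hu, Li and Zikatanov showed that the inverse of the linear elasticity operator is spectrally equivalent, uniformly in the Lamé parameter $\lambda\in[0,\infty)$, to a convex combination of a Stokes solve and an elasticity solve with $\lambda=0$. Their proof rests on the inf-sup condition and Korn's inequality, both of which they trace to a quoted inequality of Nečas. We give a short proof that assumes none of these results. It applies on bounded connected Lipschitz domains, with Dirichlet, mixed, traction or (on a cube) periodic conditions, rigid motions being excluded. The main step obtains Nečas' inequality from two product-rule identities for a harmonic function.

## 1. Introduction

This note concerns the preconditioning of the elasticity system, scaled so that a single material parameter remains:
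$$-\operatorname{div}\big(\varepsilon(\mathbf u)+\lambda(\operatorname{div}\mathbf u)I\big)=\mathbf f,\qquad \varepsilon(\mathbf u)=\tfrac12\big(\nabla\mathbf u+(\nabla\mathbf u)^\top\big).$$
In terms of the Poisson ratio, $\lambda=\nu/(1-2\nu)$, so the incompressible limit is $\lambda\to\infty$. Adler, Hu, Li and Zikatanov [1, Theorem 4.1] proved that one Stokes solve and one solve with $\lambda=0$ combine into a preconditioner that is uniform in $\lambda$.

The argument in [1] is brief once the inf-sup condition and Korn's inequality are granted. However, the theorem is equivalent to the inf-sup condition (Remark 4.2), so most of its difficulty lies in the quoted inequality of Nečas.

There are three established routes to that inequality. Nečas [2] localizes and transforms the boundary; see Bramble [3] and the recent notes [4]. Bogovskii [5] inverts the divergence by an integral operator, which is then bounded by singular integral theory or by the Fourier transform [6]. The third route uses harmonic functions and is the closest to ours. It goes back to Friedrichs [7, 8] and, for Korn's inequality, to Kondratiev and Oleinik [9]. In its modern form it has three stages:

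1. the distance-weighted Poincaré inequality, proved from Hardy's inequality [10];
2. Zsuppán's deduction of the Friedrichs–Velte inequality for conjugate harmonic functions [11];
3. the equivalence of that inequality with the inf-sup condition [12, 13].

A recent account of the history is given in [14].

Our contribution is to replace this chain by one computation. Choose a Lipschitz field $\mathbf F$ and a Lipschitz function $\kappa$, both zero on the boundary, with $\operatorname{div}\mathbf F+\kappa=1$. A square-integrable harmonic function $p$ then satisfies
$$\|p\|^2=2\big(p,\operatorname{div}(p\mathbf F)\big)+(p,\kappa p),$$
and the $H^1_0$ norms of $p\mathbf F$ and $\kappa p$ are bounded by a multiple of $\|p\|$. This is Nečas' inequality for $p$, and an orthogonal projection gives the general case. No flattening of the boundary, singular integral, Hardy inequality or conjugate function is needed. Beyond basic Sobolev and Hilbert space facts, the whole proof uses only Weyl's lemma, Rellich's theorem and the spectral theorem.

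We have not found this derivation in the literature, but its ingredients are old. The reduction to harmonic functions belongs to the works above, and (3.2) is the identity behind Caccioppoli's inequality. To the best of our recollection, an auxiliary field like $\mathbf F$ already occurs in Friedrichs' proof of Korn's inequality [8]. The passage from Nečas' inequality to Korn's is classical [15], and the compactness step is the Peetre–Tartar lemma [16]. The operator $T$ of Section 4 is a variant of the Cosserat operator [17].

Section 2 fixes the setting. Section 3 proves the inf-sup condition and Korn's inequality, and Section 4 deduces the spectral equivalence. Section 5 contains closing comments.

## 2. Preliminaries and Notation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, using the Frobenius norm for matrices. For $q\in L^2(\Omega)$, set
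$$\|q\|_{-1}=\sup_{0\ne\phi\in H^1_0(\Omega)}\frac{(q,\phi)}{\|\nabla\phi\|},\qquad 
\|\nabla q\|_{-1}=\sup_{0\ne\mathbf v\in [H^1_0(\Omega)]^d}\frac{(q,\operatorname{div}\mathbf v)}{\|\nabla\mathbf v\|}.$$
Both quantities are $\lesssim\|q\|$. Here and below, $\lesssim$ hides a constant that depends only on $\Omega$ and on the space $V$ introduced next.

Let $\mathfrak R$ be the space of rigid motions $\mathbf c+\mathfrak m\mathbf x$, with $\mathfrak m$ antisymmetric. The displacement space $V$ is any closed subspace of $[H^1(\Omega)]^d$ such that
$$V\cap\mathfrak R=\{0\},\qquad [H^1_0(\Omega)]^d\subset V+\mathfrak R. \tag{2.1}$$
This covers the following spaces, which include those of [1].

- Fields that vanish on a set $\Gamma_D\subset\Gamma$ of positive surface measure. A nonzero antisymmetric matrix has rank at least two, so a nonzero rigid motion vanishes on a set of dimension at most $d-2$.
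- Periodic fields of mean zero on the unit cube. Periodic rigid motions are constant, and an $H^1_0$ field minus its mean lies in $V$.
- Fields that are $L^2$-orthogonal to $\mathfrak R$, as in the pure traction problem.

Put $a(\mathbf u,\mathbf v)=(\varepsilon(\mathbf u),\varepsilon(\mathbf v))$ and $\|\mathbf v\|_a=\|\varepsilon(\mathbf v)\|$. For $\lambda\ge0$, define $A_\lambda:V\to V'$ by
$$\langle A_\lambda\mathbf u,\mathbf v\rangle=a(\mathbf u,\mathbf v)+\lambda(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v),\qquad A=A_0 .$$
Lemma 3.3 will show that $\|\cdot\|_a$ is equivalent to the $H^1$ norm on $V$, so these operators are invertible. Let $P$ be the $a$-orthogonal projection onto $W=\{\mathbf v\in V:\operatorname{div}\mathbf v=0\}$. The preconditioner of [1] is
$$M_\lambda=\frac{\lambda}{1+\lambda}PA^{-1}+\frac1{1+\lambda}A^{-1}. \tag{2.2}$$

## 3. The inf-sup condition and Korn's inequality

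The geometry enters the proof of Nečas' inequality only through the following lemma.

**Lemma 3.1.** *There are Lipschitz maps $\mathbf F:\overline\Omega\to\mathbb R^d$ and $\kappa:\overline\Omega\to\mathbb R$, both zero on $\Gamma$, such that $\operatorname{div}\mathbf F+\kappa=1$ a.e. in $\Omega$.*

*Proof.* Cover $\Gamma$ by finitely many open sets $U_i$ in which it is a Lipschitz graph in the direction of a unit vector $\mathbf e_i$. Let $\rho_i$ be the signed height above that graph. Then $\rho_i$ is Lipschitz, vanishes on $\Gamma\cap U_i$, and satisfies $\mathbf e_i\cdot\nabla\rho_i=1$. Choose $\chi_i\in C_c^\infty(U_i)$ with $\sum_i\chi_i=1$ on $\Gamma$, and take
$$\mathbf F=\sum_i\chi_i\rho_i\mathbf e_i,\qquad \kappa=1-\sum_i\big(\chi_i+\rho_i\,\mathbf e_i\cdot\nabla\chi_i\big).\qquad\square$$

**Lemma 3.2 (Nečas' inequality).** *Every $q\in L^2(\Omega)$ satisfies*
$$\|q\|\lesssim\|\nabla q\|_{-1}+\|q\|_{-1}. \tag{3.1}$$

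*Proof.* First let $p\in L^2(\Omega)$ be harmonic. Let $f$ and $\mathbf G$ be a Lipschitz function and a Lipschitz field, both compactly supported in $\Omega$. The product rule gives
$$|\nabla(fp)|^2=p^2|\nabla f|^2+\nabla p\cdot\nabla(f^2p),\qquad 
2p\operatorname{div}(p\mathbf G)=p^2\operatorname{div}\mathbf G+\operatorname{div}(p^2\mathbf G).$$
The last term of each identity integrates to zero, in the first case because $\Delta p=0$. Hence
$$\|\nabla(fp)\|=\|p\nabla f\|,\qquad \int_\Omega p^2\operatorname{div}\mathbf G=2\big(p,\operatorname{div}(p\mathbf G)\big). \tag{3.2}$$
Applying the first identity to $f$ and to each component of $\mathbf G$, we get
$$\int_\Omega p^2(\operatorname{div}\mathbf G+f)=2\big(p,\operatorname{div}(p\mathbf G)\big)+(p,fp)
\le2\|\nabla p\|_{-1}\|p\nabla\mathbf G\|+\|p\|_{-1}\|p\nabla f\|.$$

Take $\mathbf G=\eta_k\mathbf F$ and $f=\eta_k\kappa$, where $\eta_k=\min\{1,(k\delta-1)_+\}$ and $\delta=\operatorname{dist}(\cdot,\Gamma)$. Since $|\mathbf F|+|\kappa|\lesssim\delta$ and $\delta|\nabla\eta_k|\le2$, the gradients of $\mathbf G$ and $f$ are bounded uniformly in $k$. Also $\eta_k=1$ wherever $\delta>2/k$. Dominated convergence therefore yields
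$$\|p\|^2\le\big(2\|\nabla\mathbf F\|_{L^\infty}\|\nabla p\|_{-1}+\|\nabla\kappa\|_{L^\infty}\|p\|_{-1}\big)\|p\|,$$
which is (3.1) for $p$.

For general $q$, write $q=p+r$, where $r$ is the $L^2$-orthogonal projection of $q$ onto the closure of $\Delta C_c^\infty(\Omega)$. By Weyl's lemma, $p$ is harmonic. For $\phi\in C_c^\infty(\Omega)$, integration by parts gives $\|\nabla^2\phi\|=\|\Delta\phi\|$, so
$$(r,\Delta\phi)=(q,\operatorname{div}\nabla\phi)\le\|\nabla q\|_{-1}\|\Delta\phi\|.$$
Thus $\|r\|\le\|\nabla q\|_{-1}$. Applying the harmonic case to $p=q-r$, we conclude that
$$\|q\|\le\|p\|+\|r\|\lesssim\|\nabla q\|_{-1}+\|q\|_{-1}+\|r\|\lesssim\|\nabla q\|_{-1}+\|q\|_{-1}.\qquad\square$$

Lower-order terms are removed in the usual way. Let $L$ be a bounded injective operator and $K$ a compact operator, both defined on a Hilbert space $X$. Then
$$\|x\|_X\lesssim\|Lx\|+\|Kx\|\ \text{ on }X\quad\Longrightarrow\quad\|x\|_X\lesssim\|Lx\|\ \text{ on }X. \tag{3.3}$$
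Otherwise there are unit vectors $x_n$ with $Lx_n\to0$. A subsequence converges weakly, and its limit is zero because $L$ is injective. Along this subsequence $Kx_n\to0$, which contradicts the hypothesis.

**Lemma 3.3.** *Assume (2.1).*

*(i) For all $\mathbf v\in V$, $\|\mathbf v\|_{H^1}\lesssim\|\mathbf v\|_a$.*

*(ii) Let $D^*$ be the adjoint of $D=\operatorname{div}:(V,a)\to L^2(\Omega)$, and let $Q$ be the closure of $DV$. There is $\beta\in(0,1]$ such that*
$$\|D^*q\|_a=\sup_{0\ne\mathbf v\in V}\frac{(q,\operatorname{div}\mathbf v)}{\|\mathbf v\|_a}\ge\beta\|q\|\qquad\forall q\in Q. \tag{3.4}$$

*Proof.* (i) In the sense of distributions,
$$\partial_k\partial_jv_i=\partial_k\varepsilon_{ij}(\mathbf v)+\partial_j\varepsilon_{ik}(\mathbf v)-\partial_i\varepsilon_{jk}(\mathbf v).$$
So (3.1) with $q=\partial_jv_i$ gives $\|\mathbf v\|_{H^1}\lesssim\|\varepsilon(\mathbf v)\|+\|\mathbf v\|$. The same identity shows that $\varepsilon(\mathbf v)=0$ forces $\mathbf v$ to be affine, and hence $\mathbf v\in\mathfrak R\cap V=\{0\}$. The embedding $V\hookrightarrow[L^2(\Omega)]^d$ is compact by Rellich's theorem, so (3.3) applies.

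(ii) The relation $a(D^*q,\mathbf v)=(q,\operatorname{div}\mathbf v)$ holds for $\mathbf v\in V$, and both sides vanish for $\mathbf v\in\mathfrak R$. By (2.1), it therefore holds for $\mathbf v\in[H^1_0(\Omega)]^d$. Since $\|\mathbf v\|_a\le\|\nabla\mathbf v\|$, this gives $\|\nabla q\|_{-1}\le\|D^*q\|_a$, and (3.1) becomes
$$\|q\|\lesssim\|D^*q\|_a+\|q\|_{-1}.$$
The operator $D^*$ is injective on $Q=(\ker D^*)^\perp$. The embedding $L^2\hookrightarrow H^{-1}$ is compact, being the adjoint of $H^1_0\hookrightarrow L^2$. Apply (3.3) with $X=Q$. $\square$

## 4. Spectral equivalence

Both $A_\lambda^{-1}A$ and $M_\lambda A$ are functions of one self-adjoint operator, so it is enough to compare two scalar functions.

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain, and let $V$ be a closed subspace of $[H^1(\Omega)]^d$ satisfying (2.1). With $\beta\in(0,1]$ from Lemma 3.3, which depends only on $\Omega$ and $V$,*
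$$\beta^2\langle\mathbf g,A_\lambda^{-1}\mathbf g\rangle\le\langle\mathbf g,M_\lambda\mathbf g\rangle\le d\,\langle\mathbf g,A_\lambda^{-1}\mathbf g\rangle\qquad\forall\,\mathbf g\in V',\ \lambda\in[0,\infty). \tag{4.1}$$

*Proof.* The operator $T=D^*D$ is self-adjoint on $(V,a)$, with $\ker T=W$ and $A_\lambda=A(I+\lambda T)$. Since $|\operatorname{tr}\varepsilon|^2\le d|\varepsilon|^2$, we have $0\le T\le dI$. Taking $q=D\mathbf v$ in (3.4) gives $T^2\ge\beta^2T$. The spectrum of $T$ therefore lies in $\{0\}\cup[\beta^2,d]$.

Let $m$ be the spectral measure of $T$ at $\mathbf u=A^{-1}\mathbf g$. As $P$ is the spectral projection of $T$ for $\{0\}$,
$$\langle\mathbf g,A_\lambda^{-1}\mathbf g\rangle=a\big(\mathbf u,(I+\lambda T)^{-1}\mathbf u\big)=\int\frac{1}{1+\lambda t}\,dm(t),$$
$$\langle\mathbf g,M_\lambda\mathbf g\rangle=\frac{a\big(\mathbf u,(I+\lambda P)\mathbf u\big)}{1+\lambda}=\int\frac{1+\lambda\mathbf 1_{\{0\}}(t)}{1+\lambda}\,dm(t).$$
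The integrands agree at $t=0$. For $t\in[\beta^2,d]$, the second divided by the first equals $(1+\lambda t)/(1+\lambda)$. This is a convex combination of $1$ and $t$, so it lies in $[\beta^2,d]$. $\square$

**Remark 4.2.** Conversely, suppose that the lower bound in (4.1) holds for all $\mathbf g$ and $\lambda$, with a constant $c>0$ in place of $\beta^2$. Concentrating $m$ near a nonzero point $t$ of the spectrum gives $(1+\lambda t)/(1+\lambda)\ge c$, and letting $\lambda\to\infty$ gives $t\ge c$. Hence $T^2\ge cT$, which by density is (3.4) with $\beta^2=c$. The theorem and the inf-sup condition are thus equivalent.

### 4.1. The periodic case

On a Fourier mode $\xi\neq0$, let $\Pi_\xi=|\xi|^{-2}\xi\xi^\top$. The symbols of $A$ and $AT$ are $\frac12|\xi|^2(I+\Pi_\xi)$ and $|\xi|^2\Pi_\xi$, so $T$ acts as the projection $\Pi_\xi$. Its spectrum is $\{0,1\}$, where the two integrands above coincide. This recovers the identity $M_\lambda=A_\lambda^{-1}$ found in [1, Section 4.1].

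### 4.2. Other spaces and finite elements

The proof of Theorem 4.1 uses (2.1) only through Lemma 3.3. It therefore also covers any space $V$ for which the two inequalities of that lemma are taken as hypotheses.

Likewise, let $V_h\subset V$ and $Q_h\subset L^2(\Omega)$ be finite-element spaces, and assume, as in [1], that they satisfy a discrete inf-sup condition with constant $\beta_h>0$. Let $\Pi_h$ be the $L^2$ projection onto $Q_h$. Replace $V$ by $V_h$ and $\operatorname{div}$ by $\Pi_h\operatorname{div}$ in the definitions of $A_\lambda$, $W$ and $D$. The same proof gives (4.1) for the discrete operators, with constants $\min\{1,\beta_h^2\}$ and $d$.

## 5. Concluding Remarks

The spectral argument in Section 4 shortens the corresponding step of [1] only modestly. The real saving is Lemma 3.2, which reduces the analytic core of the theorem to the two identities (3.2). The constant $\beta$ comes from compactness and is not explicit, and discrete stability must still be verified for each pair of elements.

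On a polyhedron, the setting of [1], even the charts in Lemma 3.1 can be avoided. Partition $\Omega$ into finitely many simplices. On a simplex with barycenter $\mathbf x_0$ and barycentric coordinates $\ell_i$, let $\psi=(d+1)\min_i\ell_i$. Then $(\mathbf x-\mathbf x_0)\cdot\nabla\psi=\psi-1$ a.e., so one may take
$$\mathbf F=-\psi\,(\mathbf x-\mathbf x_0),\qquad\kappa=(d+1)\psi .$$
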